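# SSP Q-Learning without a Recurrent Reference State: Sharp Rates and Persistent Oscillations

Claude

*Autonomous unpublished manuscript*

**Abstract.** SSP Q-learning is a two-time-scale algorithm for average cost Markov decision processes (MDPs). Existing analyses require its reference state to be recurrent under every policy, which makes the faster iteration a contraction. We ask what the algorithm does when the reference state is arbitrary. The faster iteration may then have no fixed point. We show that, in every communicating MDP, the unprojected iterates are nevertheless bounded and the optimal cost is learned with mean square error $O(\beta_n/\alpha_n)$, where $\alpha_n$ and $\beta_n$ are the two stepsizes. This rate is sharp. The Q-values can oscillate forever, and their greedy policy can be suboptimal for a fraction of time arbitrarily close to one. A simple rule for selecting an iterate always recovers an optimal policy. For generic costs, the Q-values converge under every sampling policy if and only if the reference state is recurrent under the optimal policy.

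## I. Introduction

Stochastic shortest path (SSP) Q-learning [1] is a two-time-scale stochastic approximation (SA) algorithm for average cost MDPs. It fixes a reference state $i_0$ and treats each return to $i_0$ as the end of an episode. The faster iteration learns the Q-values $Q_n$ of this episodic problem, with an estimate $\rho_n$ of the optimal average cost $\rho^*$ subtracted from every cost. The slower iteration adjusts $\rho_n$ until the value of an episode is zero.

Chandak, Haque and Bambos [2] proved an $O(1/n)$ mean square bound for this algorithm and removed the projection used in earlier work. Their general theory needs only an irreducible sampled chain as its source of noise. To make the faster iteration contractive, however, they assume that the MDP is irreducible under *every* policy. A learner cannot check this in advance, and it fails whenever some state has a "stay" action. We therefore ask:

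*What does SSP Q-learning learn if its reference state is chosen arbitrarily?*

The usual two-time-scale argument gives no answer. If an optimal policy avoids $i_0$, then for every frozen $\rho>\rho^*$ the episodic problem has a recurrent class of negative cost, and the faster iteration has no fixed point. We show that the coupled iterations still work, by a different mechanism. They behave like an oscillator, in which the Q-values swing with bounded amplitude while $\rho_n-\rho^*$ is confined to order $\sqrt{\beta_n/\alpha_n}$.

The paper makes four contributions.

1. For every communicating MDP and every reference state, the iterates are bounded, $\rho_n\to\rho^*$ almost surely, and $\mathbb E|\rho_n-\rho^*|^2=O(\beta_n/\alpha_n)$. The stepsizes do not depend on the MDP.
2. Selecting a recent iterate with the smallest absolute value at $i_0$ gives a solution of the optimality equation at the same rate, and eventually an optimal policy.
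3. For generic costs, we characterize the reference states for which $Q_n$ converges under every sampling policy. For the others, we give an explicit criterion for persistent oscillation.
4. In a two-state MDP, our rate is attained and the greedy policy is wrong most of the time. In the same MDP, two stepsizes of order $1/n$ fail to learn $\rho^*$, however small their ratio.

### A. Related Work

The SSP approach to average cost problems is due to Bertsekas [3]. Abounadi, Bertsekas and Borkar [1] introduced the learning algorithm and proved almost sure convergence. Concentration bounds appear in [4] and mean square bounds in [2]. All four require $i_0$ to be recurrent under every stationary policy. We know of no analysis of the algorithm without this condition.

The other algorithm of [1], RVI Q-learning, converges in weakly communicating MDPs [5]. Its synchronous version attains an $O(1/n)$ mean square residual there [6]. Our lower bounds show that SSP Q-learning behaves differently. A related negative result is the divergence of differential TD learning with a global stepsize clock [7].

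Two-time-scale SA with a non-expansive slower map is studied in [8], [9]. The faster map remains contractive in those works.

We borrow several tools. We treat Markovian noise through a Poisson equation, as in [2], and subtract an averaged noise sequence, as in [10], [11]. The proof of Theorem 1(b) combines a Krasnosel'skii–Mann residual bound with an error bound over blocks of iterations, an idea used for RVI Q-learning in [6]. The main new ingredients are the stability argument in Lemma 3 and the analysis of the oscillations.

### B. Notation

We write $\|\cdot\|$ for the maximum norm, $\operatorname{dist}$ for the associated distance, $\mathbf 1$ for the all-ones vector, and $x^\pm=\max(\pm x,0)$. Positive constants $c,C$ may change from line to line.

We write $A_n=O_*(b_n)$ if $\sup_n|A_n|/b_n$ has finite moments of all orders. This implies both an almost sure bound and a mean square bound.

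## II. Problem Formulation and Main Result

Consider an MDP with finite state space $S$, finite action space $U$, transition probabilities $p(j|z)$ and costs $k(z)$, where $z\in S\times U$. A single trajectory $Z_n=(X_n,U_n)$ is generated by a fixed sampling policy $\Phi(u|i)$. Fix any $i_0\in S$ and put $m(Q)=\min_vQ(i_0,v)$. From a deterministic initial condition $(Q_0,\rho_0)$, the algorithm studied in [2] is

$$
\begin{aligned}
Q_{n+1}(z)&=Q_n(z)+\alpha_nI\{Z_n=z\}\,G_n(z,X_{n+1}),\\
\rho_{n+1}&=\rho_n+\beta_n\,m(Q_n),
\end{aligned}\tag{1}
$$

where

$$G_n(z,j)=k(z)+I\{j\ne i_0\}\min_vQ_n(j,v)-Q_n(z)-\rho_n .$$

**Assumption 1.** All $\Phi(u|i)$ are positive, and $\{Z_n\}$ is irreducible.

For positive $\Phi$, this says exactly that the MDP is communicating. Let $\pi$ be the stationary distribution of $\{Z_n\}$, let $\pi_{\min}$ be its smallest entry, and let $D=\operatorname{diag}(\pi)$.

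**Assumption 2.** The stepsizes are $\alpha_n=\alpha_0/(n+1)^a$ and $\beta_n=\beta_0/(n+1)$, with $0<\alpha_0<1$, $1/2<a<1$ and $\beta_0>(1-a)/2$.

We set
$$\gamma_n=\frac{\beta_n}{\alpha_n},\qquad \epsilon_n=\sqrt{\gamma_n},\qquad \theta=\frac{1-a}{2\beta_0}\in(0,1).$$

Apart from $\Phi$, all policies below are stationary and deterministic. In a communicating MDP, the optimal average cost $\rho^*$ does not depend on the initial state. A policy is *optimal* if it attains $\rho^*$ from every state. Define

$$F(Q)(z)=k(z)+\sum_{j\ne i_0}p(j|z)\min_vQ(j,v),$$

$$\mathcal Q=\{Q:F(Q)-\rho^*\mathbf 1=Q\},\qquad \mathcal Q^*=\{Q\in\mathcal Q:m(Q)=0\}.$$

The set $\mathcal Q^*$ consists of the solutions of the average cost optimality equation that are normalized at $i_0$. It is nonempty [12], [5]. The larger set $\mathcal Q$ can be unbounded and can contain vectors with suboptimal greedy policies.

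**Theorem 1.** *Under Assumptions 1 and 2, the following hold for every reference state and every initial condition.*

*(a) $\|Q_n\|=O_*(1)$ and $\rho_n-\rho^*=O_*(\epsilon_n)$. In particular, $\rho_n\to\rho^*$ almost surely, and*
$$\mathbb E|\rho_n-\rho^*|^2\le C\,\beta_n/\alpha_n\qquad\text{for all }n\ge0.$$

*(b) $\operatorname{dist}(Q_n,\mathcal Q)=O_*(\epsilon_n)$.*

*(c) Let $\hat Q_n$ minimize $|m(Q_l)|$ among the iterates with $n/2\le l\le n$. Then $\operatorname{dist}(\hat Q_n,\mathcal Q^*)=O_*(\epsilon_n)$. After a random time with finite moments of all orders, every greedy policy of $\hat Q_n$ is optimal.*

*(d) If $i_0$ is recurrent under some optimal policy, the last statement also holds for the greedy policies of $Q_n$.*

The proof is in Appendix I. The constants depend on the MDP, the reference state, the sampling policy, the stepsizes and the initial condition.

### A. Rate and Step Size Choice

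Any $\beta_0\ge1/4$ is admissible for all $a$. The mean square rate is $n^{-(1-a)}$, which approaches $n^{-1/2}$ as $a\downarrow1/2$. Section V shows that this exponent cannot be improved for any admissible $a$.

This reverses the advice for the contractive case, where the best rate is obtained at $a=1$ [2]. With an arbitrary reference state, $a=1$ may not even give a consistent estimate (Proposition 1).

## III. A Generic Special Case

Call the MDP *regular* if some $H\in\mathcal Q^*$ has a unique greedy policy $\sigma$, and $\sigma$ has a single recurrent class $\mathcal R$. Appendix II-A shows that this holds for all cost vectors outside finitely many hyperplanes, and that it implies $\mathcal Q^*=\{H\}$. Let $\nu$ be the stationary distribution of $\sigma$.

When $i_0\notin\mathcal R$, we need a constant that measures how strongly oscillations are damped. Put

$$P_\sigma(i,j)=p(j|i,\sigma(i))I\{j\ne i_0\},\qquad d(i)=\pi(i,\sigma(i)),$$
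$$\bar d=\Big(\sum_i\frac{\nu(i)}{d(i)}\Big)^{-1},\qquad \mu(i)=\bar d\,\frac{\nu(i)}{d(i)}.$$

Let $\phi(i)$ be the probability that the chain started at $i$ under $\sigma$ is never at $i_0$ at a positive time. Then $\phi=1$ on $\mathcal R$ and $\phi(i_0)>0$. The eigenvalue $1$ of $P_\sigma$ is simple, with right eigenvector $\phi$ and left eigenvector $\nu$. With componentwise division, consider

$$(I-P_\sigma)\chi=\mathbf 1-\bar d\,\phi/d,\qquad \mu\cdot\chi=0.\tag{2}$$

The right side of the first equation is orthogonal to $\nu$, and $\mu\cdot\phi=1$. Hence (2) has a unique solution. Define $\kappa=\chi(i_0)$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let the MDP be regular.*

*(a) If $i_0\in\mathcal R$, then $Q_n\to H$ almost surely. If also $\beta_0>a/2$, then*
$$\mathbb E\big[\|Q_n-H\|^2+|\rho_n-\rho^*|^2\big]=O(\alpha_n).$$

*(b) Suppose $i_0\notin\mathcal R$ and $\kappa\le\theta$. For Lebesgue-almost every $(Q_0,\rho_0)$, almost surely $Q_n$ has no limit and*
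$$0<\limsup_n\frac{|\rho_n-\rho^*|}{\sqrt{\beta_n/\alpha_n}}<\infty.$$

*(c) If $i_0\notin\mathcal R$, then $\kappa\to-\infty$ as $\Phi\to\sigma$.*

Thus $Q_n$ converges almost surely for all sampling policies and initial conditions if and only if $i_0\in\mathcal R$. By (c), the failure occurs whenever the data come from a sampling policy close enough to the optimal one. The proof is in Appendix II.

## IV. Proof Outline for Theorem 1

Subtracting $\rho^*$ from $k$ and $\rho_n$ leaves $Q_n$ unchanged, so **from now on we take $\rho^*=0$**. Fix $H\in\mathcal Q^*$.

Let $\nu$ be the stationary distribution of a recurrent class of any policy $\sigma$, viewed as a distribution on the pairs $(i,\sigma(i))$. Let $\nu_0$ be its mass at state $i_0$. Stationarity gives

$$\nu\cdot(F(Q)-Q)\le\nu\cdot k-\nu_0\,m(Q),\tag{3}$$

with equality if $\sigma$ is greedy for $Q$.

Define
$$s_n=\rho_n/\epsilon_n,\qquad h_n=\alpha_n\epsilon_n=\beta_n/\epsilon_n,\qquad\lambda_n=(n+1)^{-1/4},\qquad\eta_n=\lambda_n+\gamma_n.$$
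Since $1/2<a<1$, we have $\eta_n=o(\epsilon_n)$, $h_n=O(\eta_n)$ and $\sum_nh_n\eta_n<\infty$. Also $\epsilon_n/\epsilon_{n+1}=1+\theta_n\beta_n$ with $\theta_n=\theta+O(1/(n+1))$. Therefore

$$s_{n+1}=s_n+h_n\big(m(Q_n)+\theta_n\rho_{n+1}\big).\tag{4}$$

The oscillations take place on the time-scale of $h_n=\sqrt{\alpha_n\beta_n}$, between the two time-scales of the algorithm.

### A. Averaged Noise

Let $\mathcal F_n$ be generated by $Z_0,\dots,Z_n$, and put
$$J_n(z,j)=I\{Z_n=z,X_{n+1}=j\}-\pi(z)p(j|z).$$
For a starting time $N$, define
$$\omega_N=0,\qquad\omega_{n+1}=(1-\alpha_n)\omega_n+\alpha_nJ_n,\qquad\Omega_N=\sup_{n\ge N}\|\omega_n\|/\lambda_n.$$
These quantities do not depend on the iterates.

**Lemma 1.** *There is $N_0$ such that $\mathbb E[\|\omega_n\|^b\mid\mathcal F_N]\le C_b\alpha_n^{b/2}$ for all $b\ge1$ and $n\ge N\ge N_0$. Moreover, $\mathbb E[\Omega_N^b\mid\mathcal F_N]$ has a finite deterministic bound that tends to zero as $N\to\infty$.*

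**Lemma 2.** *Let $\tilde Q_n(z)=Q_n(z)-\sum_j\omega_n(z,j)G_n(z,j)$ and $g_n=\max\{|G_n(z,j)|:p(j|z)>0\}$. Then $\tilde Q_N=Q_N$ and, for $n\ge N$,*

$$\tilde Q_{n+1}=\tilde Q_n+\alpha_nD\big(F(\tilde Q_n)-\tilde Q_n-\rho_n\mathbf 1+e_n\big),\tag{5}$$

*where*

$$\|Q_n-\tilde Q_n\|+\|e_n\|\le C\big(\|\omega_n\|+\|\omega_{n+1}\|\big)\big(g_n+\gamma_n|m(Q_n)|\big).\tag{6}$$

### B. Residual and Error Bounds

We use two published facts. First, let $\mathcal T$ be a non-expansive map of a normed space into itself that has a fixed point. The iteration $Y_{i+1}=(1-\alpha_i)Y_i+\alpha_i\mathcal TY_i$ satisfies

$$\|\mathcal TY_n-Y_n\|\le2\operatorname{dist}(Y_l,\operatorname{Fix}\mathcal T)\Big(\sum_{l\le i<n}\alpha_i(1-\alpha_i)\Big)^{-1/2}.\tag{7}$$

This is due to Cominetti, Soto and Vaisman [13]; see also [14, Theorem 1.1 and Proposition 2.6].

Second, let $R$ be a continuous piecewise affine map, with finitely many pieces, that has a zero. Robinson [15] showed that there are $C,\delta>0$ such that $\operatorname{dist}(Y,R^{-1}(0))\le C\|R(Y)\|$ whenever $\|R(Y)\|\le\delta$. The distance is always at most $C(1+\|Y\|)$, so

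$$\operatorname{dist}(Y,R^{-1}(0))\le C(1+\|Y\|)\|R(Y)\|\qquad\text{for all }Y.\tag{8}$$

### C. Proof Sketch

Let $E_n=1+\|k\|+\|H\|+\|Q_n\|+|s_n|$. The following deterministic statement takes the place of contractivity.

**Lemma 3.** *There are constants $K\ge1$ and $N_1$ such that, if $N\ge N_1$ and $\Omega_N\le1$, then $\sup_{n\ge N}E_n\le KE_N$.*

Its proof establishes four one-sided bounds in order.

1. The Q-values are bounded above, because $i_0$ is reachable from every state. Because every state is reachable from $i_0$, a very negative Q-value also makes $m$ negative.
2. A large positive $s_n$ lowers the Q-values on an optimal recurrent class. This makes $m$ negative and stops the growth of $s_n$.
3. While some Q-value is very negative, $s_n$ decreases. Once $s_n\le-1$, the Q-values stop falling.
4. A very negative $s_n$ lifts all Q-values above $H$, and then $s_n$ increases.

Restarting Lemma 3 whenever $E_n$ grows by the factor $K$ gives part (a) of the theorem. The other parts follow from (3), (7) and (8).

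## V. Application to a Two-State MDP

Let $S=\{0,1\}$ and $i_0=0$. The action *stay* keeps the current state, and *move* changes it. Fix $M>2$ and use the following costs and sampling policy.

| Coordinate | Pair | Cost | $\Phi$ | $\pi$ |
|---|---|---|---|---|
| $Q^1$ | (0, stay) | $1$ | $1/2$ | $1/(M+3)$ |
| $Q^2$ | (0, move) | $0$ | $1/2$ | $1/(M+3)$ |
| $Q^3$ | (1, stay) | $0$ | $M/(M+1)$ | $M/(M+3)$ |
| $Q^4$ | (1, move) | $M$ | $1/(M+1)$ | $1/(M+3)$ |

The optimal policy moves to state 1 and stays there, so $\rho^*=0$. We have
$$F(Q)=\big(1,\ \min(Q^3,Q^4),\ \min(Q^3,Q^4),\ M\big),\qquad\mathcal Q=\{(1,x,x,M):x\le M\}.$$
The MDP is regular, with $H=(1,0,0,M)$, $\mathcal R=\{1\}$, $\bar d=M/(M+3)$ and $\kappa=1-M$. Hence Theorem 2(b) applies for all admissible stepsizes. More is true.

**Theorem 3.** *For this MDP, under Assumption 2 and for Lebesgue-almost every $(Q_0,\rho_0)$,*
$$\limsup_n\frac{\mathbb E|\rho_n-\rho^*|^2}{\beta_n/\alpha_n}>0,$$
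*and almost surely*
$$\liminf_n\frac1n\#\{l\le n:\text{every greedy policy of }Q_l\text{ is suboptimal}\}\ge1-\frac3{\sqrt{M-2}}.$$

Thus the rate in Theorem 1(a) is sharp, and $\hat Q_n$ cannot be replaced by $Q_n$ in Theorem 1(c). The next result shows that a small constant stepsize ratio, which suffices in [2], does not suffice here.

**Proposition 1.** *For this MDP, let $\alpha_n=\alpha/(n+n_0)$ and $\beta_n=\gamma\alpha_n$, with any $\alpha,\gamma>0$ and $n_0>\alpha$. For Lebesgue-almost every $(Q_0,\rho_0)$, we have $\mathbb P(\rho_n\to\rho^*)=0$.*

Some initial conditions must be excluded, since $Q^2=Q^3=\rho=0$ persists forever when $Q^1_0,Q^4_0\ge0$. Both results are proved in Appendix III.

## VI. Conclusion

With separated time-scales, SSP Q-learning learns the optimal average cost of every communicating MDP from any reference state. An optimal policy can always be read from its iterates. A reference state that the optimal policy abandons can slow the rate and make the Q-values oscillate forever.

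We have not determined the behavior of the Q-values when $\kappa>\theta$, nor the dependence of the constants on the MDP. It would also be useful to study stepsizes based on visit counts, since they change the weights $d$ in (2).

## Appendix I. Proof for Theorem 1

### A. Proof for Lemma 1 — Averaged Noise

Fix $(z,j)$. By irreducibility, the Poisson equation
$$V(y)-\mathbb E[V(Z_{n+1})\mid Z_n=y]=p(j|z)\big(I\{y=z\}-\pi(z)\big)$$
has a solution. Hence $J_n(z,j)=\xi_{n+1}+V(Z_n)-V(Z_{n+1})$, where the $\xi_{n+1}$ are bounded martingale differences.

We have $\omega_n=\sum_{N\le l<n}c_lJ_l$, where $c_l=\alpha_l\prod_{l<i<n}(1-\alpha_i)$ and $\sum_lc_l\le1$. Choose $N_0$ so that $1/\alpha_l-1/\alpha_{l-1}\le1$ for $l>N_0$. Then $c_l$ is nondecreasing in $l$ and at most $\alpha_{n-1}$.

Summation by parts bounds the contribution of $V$ by $C\alpha_n$. Since $\sum_lc_l^2\le\alpha_{n-1}$, Azuma's inequality gives the first claim. It follows that
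$$\mathbb E[\Omega_N^b\mid\mathcal F_N]\le C_b\sum_{n>N}n^{-b(2a-1)/4}.$$
This proves the second claim for large $b$. Jensen's inequality gives it for all $b$. ∎

### B. Proof for Lemma 2 — Averaged Iteration

Let $W_n=Q_n-\tilde Q_n$. Iteration (1) reads
$$Q_{n+1}(z)=Q_n(z)+\alpha_n\pi(z)\big(F(Q_n)(z)-Q_n(z)-\rho_n\big)+\alpha_n\sum_jJ_n(z,j)G_n(z,j).$$
Since $\alpha_nJ_n=\omega_{n+1}-\omega_n+\alpha_n\omega_n$, the last term equals
$$W_{n+1}(z)-W_n(z)+\alpha_nW_n(z)-\sum_j\omega_{n+1}(z,j)(G_{n+1}-G_n)(z,j).$$
Only indices with $p(j|z)>0$ contribute. We have $\|W_n\|\le C\|\omega_n\|g_n$ and $|G_{n+1}-G_n|\le\alpha_n(2g_n+\gamma_n|m(Q_n)|)$. Replacing $Q_n$ by $\tilde Q_n$ changes $F(Q_n)-Q_n$ by at most $2\|W_n\|$. This proves (5) and (6). ∎

### C. Proof for Lemma 3 — Stability

Dividing $k$, $H$ and the iterates by $E_N$ preserves (1). We may therefore assume $\|k\|+\|H\|+\|Q_N\|+|s_N|\le1$.

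We argue by induction. Suppose $\|Q_n\|,|s_n|\le K_0$ for $N\le n<n^*$, where $K_0\ge1$ will be fixed at the end. For these $n$, write (4) as

$$s_{n+1}=s_n+h_n\big(m(\tilde Q_n)+\theta\epsilon_ns_n+e_n'\big).\tag{9}$$

By (6), the quantities $\|e_n\|$, $|e'_n|$ and $\|Q_n-\tilde Q_n\|$ are at most $CK_0\lambda_n$. Take $N_1$ large, depending on $K_0$, so that for $N\le n<n^*$,
$$\|e_n\|,\ |e_n'|,\ \|Q_n-\tilde Q_n\|\le\epsilon_n,\qquad\epsilon_n(|s_n|+1)\le1,\qquad\alpha_ng_n\le1.$$
In particular $h_n\le1$. We now bound $\tilde Q_n$ and $s_n$ for $N\le n\le n^*$ by constants that **do not depend on $K_0$**.

Let $\ell_n=\max_z(H-\tilde Q_n)(z)$. Then $\ell_N\le1$ and $m(\tilde Q_n)\ge-\ell_n$. For any real $L\ge\ell_n$, monotonicity gives $F(\tilde Q_n)\ge H-L^+\mathbf 1$. Hence (5) yields

$$\ell_{n+1}\le L+\alpha_n\max_z\big[\pi(z)\big(L^-+\epsilon_n(s_n+1)\big)\big].\tag{10}$$

Taking $L=\ell_n^+$ gives

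$$\ell_{n+1}^+\le\ell_n^++h_n(s_n+1)^+\le\ell_n^++\alpha_n.\tag{11}$$

**Step 1: upper bounds on $\tilde Q_n$ and $m(\tilde Q_n)$.** Define $P(z,(j,v))=p(j|z)\Phi(v|j)I\{j\ne i_0\}$. By Assumption 1, $P^t\to0$, so $\tau=(I-P)^{-1}\mathbf 1\ge\mathbf 1$ is well defined. Put $u_n=2\tau-\tilde Q_n$. Since $F(Q)\le k+PQ$, equation (5) gives
$$u_{n+1}\ge\big(I-\alpha_nD(I-P)\big)u_n.$$
These matrices are nonnegative and $u_N\ge0$. Thus $\tilde Q_n\le2\tau$ and $\max_zu_n(z)\ge\ell_n^+$.

Every pair $z$ is reachable in the graph of $P$, possibly in zero steps, from some pair $(i_0,v)$. To see this, cut a path from $i_0$ to $z$ at its last visit to $i_0$. The corresponding entries of $e^{-tD(I-P)}$ are therefore at least $2c_1$ for all $t\in[1,2]$, for some $c_1\in(0,1)$.

If $\sum_{N\le i<n}\alpha_i\ge1$, choose $l\ge N$ with $t=\sum_{l\le i<n}\alpha_i\in[1,2]$. The product of the above matrices over $[l,n)$ is $e^{-tD(I-P)}+O(\alpha_N)$. For large $N_1$, some $v$ thus satisfies
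$$u_n(i_0,v)\ge c_1\ell_l^+\ge c_1(\ell_n^+-2).$$
If instead $\sum_{N\le i<n}\alpha_i<1$, then $\ell_n^+\le2$ by (11). In both cases $m(\tilde Q_n)\le C_1-c_1\ell_n^+$, where $C_1=2\|\tau\|+2$. By (9),

$$-h_n(\ell_n^++1)\le s_{n+1}-s_n\le h_n(C_1+1-c_1\ell_n^+).\tag{12}$$

**Step 2: upper bound on $s_n$.** Let $\nu$ belong to a recurrent class of an optimal policy, so that $\nu\cdot k=0$. Put $w_n=\nu\cdot D^{-1}(\tilde Q_n-H)$. Then $-\ell_n^+/\pi_{\min}\le w_n\le C$. Using (3) and (5), and then (9),

$$
\begin{aligned}
w_{n+1}-w_n&\le-\nu_0\alpha_nm(\tilde Q_n)-h_n(s_n-1)\\
&\le-h_n\big((1-\nu_0\theta)s_n-2\big)-\nu_0\frac{s_{n+1}-s_n}{\epsilon_n}.
\end{aligned}\tag{13}
$$

Let $B_1=3/(1-\theta)$. By (12), it suffices to bound $s_{n+1}$ when $s_{n+1}>\max_{N\le i\le n}s_i$ and $s_n\ge B_1$. Let $l>N$ be the smallest index with $s_l,\dots,s_n\ge B_1$. Since $\epsilon_i$ decreases,
$$\sum_{i=l}^n\frac{s_{i+1}-s_i}{\epsilon_i}=\frac{s_{n+1}-s_l}{\epsilon_l}+\sum_{i=l+1}^n\Big(\frac1{\epsilon_i}-\frac1{\epsilon_{i-1}}\Big)(s_{n+1}-s_i)\ge0.$$
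Summing (13) therefore gives $\sum_{i=l}^nh_i\le w_l-w_{n+1}$.

Because $s_{n+1}>s_n$, inequality (12) implies $\ell_n^+\le(C_1+1)/c_1$. By (11), $w_{n+1}\ge-C$, and so $\sum_{i=l}^nh_i\le C$. Applying (12) from time $l-1$ gives $s_{n+1}\le B_1+(C_1+1)(1+C)$. Thus $s_n\le C_2$ throughout, for a constant $C_2$.

**Step 3: lower bound on $\tilde Q_n$.** By (11), $\ell^+$ grows by at most $(C_2+1)h_n$ in a step. Let $B_2=(C_1+2)/c_1$. It suffices to bound $\ell_{n+1}$ when $\ell_{n+1}>\ell_n\ge B_2$. In that case (11) forces $s_n>-1$.

Let $l>N$ be the smallest index with $\ell_l,\dots,\ell_n\ge B_2$. By (12),
$$\sum_{l\le i<n}h_i\le s_l-s_n\le C_2+1.$$
Hence $\ell_{n+1}\le C_3:=B_2+(C_2+1)(C_2+3)$, and $\ell_n\le C_3$ throughout.

**Step 4: lower bound on $s_n$.** By (12), $s$ falls by at most $(C_3+1)h_n$ in a step. Put
$$\theta'=\frac{1+\theta}2,\qquad T=1+\frac{C_3+1}{\pi_{\min}},\qquad B_3=\frac{(C_3+1)T+2}{1-\theta'}.$$
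Suppose $n<n^*$ and $s_n=-R\le-B_3$. We show that $s_{n+1}>s_n$.

Since $s_N\ge-1$, we have $\sum_{N\le i<n}h_i>T$. Choose $l\ge N$ with $\sum_{l\le i<n}h_i\in[T-1,T]$. Then $s_i+1\le-\theta'R-1$ for $l\le i\le n$.

Let $L_*=-\theta'R\epsilon_n\in[-1,0]$ and $L_i=\max(\ell_i,L_*)$. Since $L_i^-\le\theta'R\epsilon_i$, inequality (10) gives
$$L_{i+1}\le\max(L_i-\pi_{\min}h_i,\ L_*),\qquad l\le i<n.$$
As $L_l\le C_3$, the choice of $T$ gives $\ell_n\le L_*$. Thus $m(\tilde Q_n)\ge\theta'R\epsilon_n$. By (9),
$$s_{n+1}-s_n\ge h_n\epsilon_n\big((\theta'-\theta)R-1\big)>0.$$
Hence $s_n\ge-B_3-C_3-1$ throughout.

The four steps give $\|\tilde Q_n\|,|s_n|\le C_4$ for $n\le n^*$, with $C_4$ independent of $K_0$. Also $\|Q_{n^*}\|\le\|\tilde Q_{n^*-1}\|+2$. Taking $K_0=C_4+2$ closes the induction, and the lemma holds with $K=1+2K_0$. ∎

### D. Proof for Theorem 1

**(a)** By (1) and (4), $E_{n+1}\le K'E_n$ for all $n$, with a constant $K'\ge1$. Fix $b\ge1$ and let $\delta=\frac12(KK')^{-b}$. By Lemma 1, choose $N\ge\max(N_0,N_1)$ such that $\mathbb P(\Omega_n>1\mid\mathcal F_n)\le\delta$ for all $n\ge N$.

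Define stopping times $t_0=N$ and $t_{j+1}=\inf\{n>t_j:E_n>KE_{t_j}\}$. By Lemma 3, $\mathbb P(t_j<\infty)\le\delta^j$. On $\{t_j<\infty=t_{j+1}\}$, we have $\sup_nE_n\le K(KK')^j(K')^NE_0$. Summing over $j$ shows that $\mathbb E\sup_nE_n^b<\infty$.

**(b)** Use Lemma 2 with $N=N_0$. By (a), Lemma 1 and Hölder's inequality, the left side of (6) is $O_*(\lambda_n)$. Choose a random variable $\Xi\ge1$, with all moments finite, that bounds $\|H\|$, $\|\tilde Q_n\|$ and $\|e_n-\rho_n\mathbf 1\|/\epsilon_n$ for all $n\ge N_0$.

The map $\mathcal TQ=Q+D(F(Q)-Q)$ is piecewise affine and non-expansive, with fixed point set $\mathcal Q$. Let $\delta_n=\operatorname{dist}(\tilde Q_n,\mathcal Q)$. For $N_0\le l<n$, run the iteration in (7) from $Y_l=\tilde Q_l$, and put $t=\sum_{l\le i<n}\alpha_i$. Non-expansiveness gives $\|Y_n\|\le3\Xi$ and $\|Y_n-\tilde Q_n\|\le\Xi t\epsilon_l$. By (7) and (8),
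$$\delta_n\le C\Xi\,t^{-1/2}\delta_l+\Xi t\epsilon_l.$$

Put $t_*=(2C\Xi)^2$. There is $n_*$, bounded by a polynomial in $\Xi$, such that each $n\ge n_*$ admits $l\ge\max(N_0,n/2)$ with $t\in[t_*,t_*+1]$. Then $\epsilon_l\le\frac32\epsilon_n$, so
$$\frac{\delta_n}{\epsilon_n}\le\frac34\,\frac{\delta_l}{\epsilon_l}+\frac32\,\Xi(t_*+1).$$
By induction, $\sup_n\delta_n/\epsilon_n\le2\Xi/\epsilon_{n_*}+6\Xi(t_*+1)$. This bound has finite moments of all orders.

**(c)** If $m(Q_l)$ vanishes or changes sign on $[n/2,n]$, then $|m(\hat Q_n)|$ is at most the size of one step, which is $O_*(\alpha_n)$. Otherwise,
$$|m(\hat Q_n)|\sum_{n/2\le l\le n}\beta_l\le|\rho_{n+1}-\rho_{\lceil n/2\rceil}|,$$
and the sum is at least $\beta_0/2$. In both cases $m(\hat Q_n)=O_*(\epsilon_n)$. By (b), $\|F(\hat Q_n)-\hat Q_n\|=O_*(\epsilon_n)$. The distance bound now follows from (8) with $R(Q)=(F(Q)-Q,\,m(Q))$.

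By the equality case of (3), every recurrent class of a greedy policy of $Q$ has average cost at most $\|F(Q)-Q\|+m(Q)^+$. For $Q=\hat Q_n$, this is $O_*(\epsilon_n)$. Such average costs take finitely many values, all nonnegative. They must therefore be zero after a time with finite moments of all orders.

**(d)** Apply (3) to an optimal recurrent class containing $i_0$. This gives $m(Q_n)^+\le\|F(Q_n)-Q_n\|/\nu_0=O_*(\epsilon_n)$. Conclude as in (c). ∎

## Appendix II. Proof for Theorem 2

### A. Properties of Regular MDPs

For general costs, let $\sigma$ be greedy for some $H\in\mathcal Q^*$. If $\sigma$ has two recurrent classes, their average costs agree, which is a nontrivial linear condition on $k$. If it has one, then $\rho^*$ and $\min_vH(\cdot,v)$ are linear in the costs $k(i,\sigma(i))$. A tie at $u\ne\sigma(i)$ then expresses $k(i,u)$ linearly in those costs. So regularity holds outside finitely many hyperplanes.

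Now assume regularity. For the distribution $\nu'$ of any recurrent class of any policy, the optimality equation gives
$$\nu'\cdot k=\sum_{i,u}\nu'(i,u)\big(H(i,u)-\min_vH(i,v)\big)\ge0,$$
with equality only for $\nu'=\nu$.

Let $Q\in\mathcal Q^*$ have greedy policy $\sigma'$. By (3), $\nu$ is the only stationary distribution of $\sigma'$. Put $\Delta=\min_vQ(\cdot,v)-\min_vH(\cdot,v)$. Then $\bar P_{\sigma'}\Delta\le\Delta\le\bar P_\sigma\Delta$, where $\bar P$ denotes the full transition matrix of a policy. Iterating and averaging shows that $\Delta$ is the constant $\nu\cdot\Delta$. Since $\Delta(i_0)=0$, we get $Q=F(Q)=F(H)=H$. Hence $\mathcal Q^*=\{H\}$.

Finally, suppose $i_0\in\mathcal R$ and $Q\in\mathcal Q$. Inequality (3) for $\nu$ gives $m(Q)\le0$. For a recurrent class of a greedy policy of $Q$, it gives $0\le\nu'\cdot k=\nu_0'm(Q)\le0$. Thus $\nu'=\nu$ and $m(Q)=0$. In this case $\mathcal Q=\{H\}$.

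### B. Proof for Part (a) — Convergence

Theorem 1(b) now gives $\|Q_n-H\|=O_*(\epsilon_n)$, and the same holds for $\tilde Q_n$. This proves almost sure convergence. It also shows that the probability that $\sigma$ is not greedy for $\tilde Q_n$ decays faster than any power of $n$.

Define $P$ and $\tau$ as in Step 1 of Lemma 3, with $\sigma$ in place of $\Phi$. This is possible because $i_0\in\mathcal R$. Let $z_0=(i_0,\sigma(i_0))$ and $y_n=\tilde Q_n-H+\rho_n\tau$. Then
$$
\begin{aligned}
y_{n+1}&=\big(I-\alpha_nD(I-P)\big)y_n+(\rho_{n+1}-\rho_n)\tau+\alpha_n\zeta_n,\\
\rho_{n+1}&=\big(1-\beta_n\tau(z_0)\big)\rho_n+\beta_n\big(y_n(z_0)+\zeta_n'\big).
\end{aligned}
$$
The terms $\zeta_n,\zeta_n'$ collect the errors in (6) and the corrections on the event that $\sigma$ is not greedy. By Lemma 1, Theorem 1(a) and Hölder's inequality, their $L^2$ norms are $O(\sqrt{\alpha_n})$.

In the norm $\max_z|y(z)|/\tau(z)$, the matrix above has norm at most $1-c\alpha_n$. Let $Y_n$ and $R_n$ be the $L^2$ norms of $y_n/\sqrt{\alpha_n}$, measured in this norm, and of $\rho_n/\sqrt{\alpha_n}$. We have $\sqrt{\alpha_n/\alpha_{n+1}}\le1+\frac a{2(n+1)}$, $\tau(z_0)\ge1$ and $\beta_0>a/2$. So for large $n$,
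$$Y_{n+1}\le(1-c\alpha_n)Y_n+C\alpha_n(1+\gamma_nR_n),\qquad R_{n+1}\le(1-c\beta_n)R_n+C\beta_n(1+Y_n).$$
Once $\gamma_n\le c^2/(4C^2)$, these inequalities preserve the box $Y\le B$, $R\le C(1+B)/c$ for every $B\ge\max(1,2C/c)$. Both sequences are therefore bounded. ∎

### C. Proof for Part (b) — Non-Convergence

**Step 1: if $Q_n$ converges or $s_n\to0$, then $(Q_n,s_n)\to(H,0)$.** We work on the event of probability one on which the bounds of Appendix I-D hold. Let $n'$ be the first index with $\sum_{n\le i<n'}h_i\ge1$.

Suppose $s_n\to0$. The perturbation $e_n-\rho_n\mathbf 1$ in (5) is then $o(\epsilon_n)$. By non-expansiveness and Theorem 1(b), the iterates on $[n,n']$ stay within $o(1)$ of one point of $\mathcal Q$. Thus (4) gives $s_{n'}-s_n=m(Q_n)+o(1)$. Hence $m(Q_n)\to0$ and $Q_n\to H$.

Suppose instead that $Q_n$ converges. The limit lies in $\mathcal Q$. It has $m=0$, because $\rho_n$ converges and $\sum_n\beta_n=\infty$. So the limit is $H$, and $s_{n+1}-s_n=o(h_n)$. Eventually $\sigma$ is greedy, and (3) with $\nu_0=0$ gives
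$$\nu\cdot D^{-1}(\tilde Q_{n+1}-\tilde Q_n)=-h_n(s_n+o(1)).$$
Summing from $n$ to $n'$ shows that $s_n\to0$.

**Step 2: the linearized iteration has a non-vanishing solution.** Consider two runs of (1) on the same trajectory, with $\sigma$ greedy for both. Their difference in the coordinates $(i,\sigma(i))$ and $\rho$ satisfies

$$
\begin{aligned}
q_{n+1}(i)&=q_n(i)+\alpha_nI\{Z_n=(i,\sigma(i))\}\big(I\{X_{n+1}\ne i_0\}q_n(X_{n+1})-q_n(i)-r_n\big),\\
r_{n+1}&=r_n+\beta_nq_n(i_0).
\end{aligned}\tag{14}
$$

We claim that almost surely (14) has a solution for which $(q_n,r_n/\epsilon_n)$ does not tend to zero.

Let $\Lambda=\operatorname{diag}(d)(P_\sigma-I)$. This matrix is block triangular, with an irreducible generator on $\mathcal R$ and a transient block. It satisfies $\Lambda\phi=0$, $\mu^\top\Lambda=0$ and $\Lambda\chi=\bar d\phi-d$. All its eigenvalues on $\mu^\perp$ have negative real part. Choose a norm $|\cdot|$ on $\mu^\perp$ such that $|(I+\alpha\Lambda)y|\le(1-c\alpha)|y|$ for small $\alpha>0$.

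By Lemma 1, almost surely there are arbitrarily large $N$ with $\Omega_N\le1$. Start (14) at such an $N$ from $q_N=\phi$, $r_N=0$. The proof of Lemma 2 applies to (14) and gives
$$\tilde q_{n+1}=\tilde q_n+\alpha_n\big(\Lambda\tilde q_n-r_nd+\operatorname{diag}(d)e_n\big).$$
Since $\mathcal R$ is closed, (6) also holds for the coordinates in $\mathcal R$ alone, with $g_n$ restricted to those coordinates. Within this step, put
$$s_n=r_n/\epsilon_n,\qquad w_n=\mu\cdot\tilde q_n,\qquad y_n=\tilde q_n-w_n\phi+r_n\chi,\qquad A_n^2=\phi(i_0)w_n^2+\bar ds_n^2.$$

Suppose $|y_n|\le\epsilon_nA_n$. For large $N$, (6) gives $\|q_n\|\le CA_n$, and all errors are $O(\lambda_nA_n)$. On $\mathcal R$ we then have $q_n=w_n+O(\epsilon_nA_n)$, so the errors there are $O(\lambda_n\epsilon_nA_n)$. Using (4) and the identity $\Lambda\tilde q_n-r_nd=\Lambda y_n-\bar dr_n\phi$, we obtain

$$
\begin{aligned}
w_{n+1}&=w_n-\bar dh_ns_n+O(h_n\eta_nA_n),\\
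s_{n+1}&=s_n+h_n\phi(i_0)w_n+(\theta-\kappa)\beta_ns_n+O\big(h_n(\eta_nA_n+|y_n|)\big),\\
|y_{n+1}|&\le(1-c\alpha_n)|y_n|+C\alpha_n\eta_nA_n.
\end{aligned}\tag{15}
$$

The constants do not depend on $N$. Let $B=2C/c$. For large $N$, we prove by induction that $|y_n|\le B\eta_nA_n\le\epsilon_nA_n$ for all $n\ge N$. This holds at $N$, where $y_N=0$. If it holds at $n$, then (15) gives
$$|y_{n+1}|\le(1-c\alpha_n/2)B\eta_nA_n,\qquad\eta_{n+1}A_{n+1}\ge(1-O(h_n))\eta_nA_n.$$
Since $h_n=o(\alpha_n)$, it holds at $n+1$.

The first two lines of (15) now give
$$A_{n+1}^2=A_n^2+2\bar d(\theta-\kappa)\beta_ns_n^2+O(h_n\eta_nA_n^2).$$
Because $\kappa\le\theta$ and $\sum_nh_n\eta_n<\infty$, we have $\inf_nA_n>0$. As $A_n\le C(\|q_n\|+|s_n|)$, the claim follows.

**Step 3: the initial conditions that converge form a null set.** Fix a trajectory for which Step 2 holds. Each step of (1) is piecewise affine in $(Q,\rho)$, with finitely many pieces. On each piece, its Jacobian differs from the identity only in the rows of $Q(Z_n)$ and $\rho$. Its determinant is
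$$\det\begin{pmatrix}1-\alpha_n+\alpha_n\iota&-\alpha_n\\ \beta_n\iota'&1\end{pmatrix}\ge1-\alpha_n>0,\qquad\iota,\iota'\in\{0,1\}.$$
So preimages of null sets are null. The steps of (14) are invertible for the same reason. By Step 2, at every time $N$, the starting values for which $(q_n,r_n/\epsilon_n)\to0$ thus form a proper subspace.

Let $\mathcal C_N$ be the set of values $(Q_N,\rho_N)$ from which $\sigma$ stays greedy forever and $(Q_n,s_n)\to(H,0)$. The difference of two such runs gives a vanishing solution of (14). Hence $\mathcal C_N$ lies in a proper affine subspace and is null.

Every run with $(Q_n,s_n)\to(H,0)$ enters some $\mathcal C_N$, so its initial condition lies in a null set. The trajectory does not depend on the initial condition. Fubini's theorem therefore shows that $\mathbb P((Q_n,s_n)\to(H,0))=0$ for almost every initial condition. Step 1 and Theorem 1(a) complete the proof. ∎

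### D. Proof for Part (c) — Nearly Optimal Sampling

As $\Phi\to\sigma$, we have $d\to\nu$, because $\nu$ is the only stationary distribution of $\sigma$. Thus $\bar d\to1$, $\mu\to\nu$ and $d(i_0)\to0$.

On the closed class $\mathcal R$, the right side of (2) tends to zero, so $\chi\to0$ there. On the complement of $\mathcal R$, solve (2) by the Neumann series of the transient block of $P_\sigma$. Its entries are nonnegative and do not depend on $\Phi$. Keeping only one of the negative terms gives
$$\kappa\le C-\bar d\,\phi(i_0)/d(i_0)\to-\infty.\qquad∎$$

## Appendix III. Proofs for the Two-State MDP

Put $d_0=1/(M+3)$, so that $\bar d=Md_0$. Let $\psi(x)=\min(1,x)$ and $\Psi(x)=\int_0^x\psi$.

### A. Proof for Theorem 3

Fix an initial condition and a trajectory for which the conclusions of Theorems 1 and 2(b) hold and $\Omega_{N_0}<\infty$. Constants may now depend on the trajectory.

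Transitions are deterministic, so $g_n=\|F(Q_n)-Q_n-\rho_n\mathbf 1\|=O(\epsilon_n)$. The errors in (6) are therefore $O(\lambda_n\epsilon_n)$. Define
$$x_n=\tilde Q_n^3+M\rho_n,\qquad y_n=\big(\tilde Q_n^1-1+\rho_n,\ \tilde Q_n^2-x_n+\rho_n\big).$$
Theorem 1 gives $y_n=O(\epsilon_n)$ and $\tilde Q_n^4\to M$. Also $m(\tilde Q_n)=\psi(x_n)-\rho_n+O(\|y_n\|)$. By (4),

$$s_{n+1}=s_n+h_n\big(\psi(x_n)-(1-\theta)\rho_n\big)+O\big(h_n(\eta_n+\|y_n\|)\big).\tag{16}$$

Whenever $\tilde Q_n^3\le\tilde Q_n^4$, equation (5) gives

$$
\begin{aligned}
x_{n+1}&=x_n-\bar dh_ns_n+M\beta_n\psi(x_n)+O(h_n\eta_n),\\
y_{n+1}&=(1-d_0\alpha_n)y_n+O(\alpha_n\eta_n).
\end{aligned}\tag{17}
$$

**Step 1: limit paths.** Interpolate $(x_n,s_n)$ linearly at the times $\sum_{i<n}h_i$. The resulting path is bounded and Lipschitz, since $\tilde Q_{n+1}-\tilde Q_n=O(h_n)$. By the Arzelà–Ascoli theorem, any sequence of its time shifts tending to infinity has a locally uniformly convergent subsequence. By (16) and (17), every limit path satisfies

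$$\dot s=\psi(x),\qquad\dot x=-\bar ds\quad\text{on }\{x<M\}.\tag{18}$$

The first equation holds at all times. A time window of fixed length starting at index $n$ contains $o(n)$ indices. So $h_i/h_n$ and $\beta_i/\beta_n$ tend to one uniformly on it.

If $x$ or $s$ vanishes on an interval of a limit path, then both vanish there. Compactness thus gives the following fact.

$(\ast)$ If $(x_n,s_n)$ is eventually bounded away from zero, then the averages of $\psi(x_i)^2$ and of $s_i^2$ over all late windows of unit length are bounded below by a positive constant.

**Step 2: energy gain.** We use the classical Liénard change of variable $v_n=s_n-(1-\theta)\epsilon_nx_n/\bar d$ and the energy
$$\mathcal E_n=\tfrac12\bar dv_n^2+\Psi(x_n).$$
Put $\mathcal E^*=M-3/2$. If $\mathcal E_n\le\mathcal E^*$, then $x_n\le M-1$, so (17) applies for large $n$. In that case
$$
\begin{aligned}
v_{n+1}&=v_n+h_n\psi(x_n)+O\big(h_n(\eta_n+\|y_n\|)\big),\\
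x_{n+1}&=x_n-\bar dh_nv_n+\beta_n\big(M\psi(x_n)-(1-\theta)x_n\big)+O(h_n\eta_n).
\end{aligned}
$$
For $x\le M-1$, we have $\psi(x)\big(M\psi(x)-(1-\theta)x\big)\ge\psi(x)^2$. Since $\psi$ is Lipschitz and $h_n^2=O(h_n\eta_n)$,
$$\mathcal E_{n+1}-\mathcal E_n\ge\beta_n\psi(x_n)^2-Ch_n(\eta_n+\|y_n\|).$$
The second line of (17) gives
$$d_0h_n\|y_n\|\le\epsilon_n\|y_n\|-\epsilon_{n+1}\|y_{n+1}\|+Ch_n\eta_n.$$
Hence, if $\mathcal E_i\le\mathcal E^*$ for $l\le i<n$, then

$$\mathcal E_n-\mathcal E_l\ge\sum_{l\le i<n}\beta_i\psi(x_i)^2-o(1),\tag{19}$$

where the last term tends to zero as $l\to\infty$, uniformly in $n$.

Suppose $\mathcal E_n\le\mathcal E^*$ for all large $n$. By (19), $\mathcal E_n$ converges and $\sum_i\beta_i\psi(x_i)^2<\infty$. The limit is positive, since $s_n\not\to0$ by Theorem 2(b). But then $(\ast)$ and $\sum_i\beta_i=\infty$ give a contradiction.

Thus $\mathcal E_n>\mathcal E^*$ infinitely often. Since $\mathcal E_{n+1}-\mathcal E_n\to0$, applying (19) to each excursion below $\mathcal E^*$ yields $\liminf_n\mathcal E_n\ge\mathcal E^*$.

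**Step 3: mean square error.** By Step 2 and $(\ast)$, $\liminf_nn^{-1}\sum_{l\le n}s_l^2>0$ almost surely. Fatou's lemma gives $\liminf_nn^{-1}\sum_{l\le n}\mathbb Es_l^2>0$, which proves the first assertion.

**Step 4: greedy policies.** Every limit path satisfies $\frac12\bar ds^2+\Psi(x)\ge M-3/2$. While $x\le1$, system (18) is a harmonic oscillator of amplitude at least $\sqrt{2M-3}>1$. Each visit to $\{x\le1\}$ therefore lasts less than one period, which is less than $7/\sqrt{\bar d}$.

At $x=1$ we have $|s|\ge\sqrt{(2M-4)/\bar d}$. The sign of $s$ is negative at an upward crossing and positive at a downward crossing, and $\dot s=1$ in between. Consecutive visits are thus separated by a time of at least $W=2\sqrt{(2M-4)/\bar d}$. In any window of length $W$, the fraction of time with $x\le1$ is at most
$$\frac7{2\sqrt{2M-4}}<\frac3{\sqrt{M-2}}.$$

Finally, $Q_n^2-Q_n^1=x_n-1+o(1)$. By compactness and Fatou's lemma, in every late window of length $W$, the fraction of indices with $Q_n^1<Q_n^2$ is at least $1-3/\sqrt{M-2}$. At these indices every greedy policy stays at state 0, and its average cost from that state is $1>\rho^*$. ∎

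### B. Proof for Proposition 1

The ergodic theorem and summation by parts give, almost surely and for every $z$,

$$\max_{n\le l\le2n}\Big|\sum_{n\le i<l}\alpha_i\big(I\{Z_i=z\}-\pi(z)\big)\Big|\to0.\tag{20}$$

Suppose $\rho_n\to0$. Then $Q_n^1\to1$ and $Q_n^4\to M$. An update of $Q^3$ adds $-\alpha_n\big((Q_n^3-Q_n^4)^++\rho_n\big)$. Hence $\limsup_nQ_n^3\le M$ and $Q_{n+1}^3-Q_n^3=o(\alpha_n)$. It follows that
$$Q_{n+1}^2-Q_{n+1}^3=\big(1-\alpha_nI\{Z_n=(0,\text{move})\}\big)(Q_n^2-Q_n^3)+o(\alpha_n).$$
By (20), $Q_n^2-Q_n^3\to0$. Therefore
$$\rho_{2n}-\rho_n=\big(\psi(Q_n^3)+o(1)\big)\sum_{n\le i<2n}\beta_i,$$
which forces $Q_n^3\to0$. Thus $\rho_n\to0$ implies $Q_n\to H$.

Step 3 of Appendix II-C uses only $0<\alpha_n<1$, $\beta_n>0$ and the existence of a non-vanishing solution of (14). It remains to find such a solution.

By (20), summation by parts and Gronwall's inequality, the transition matrix of (14) from time $n$ to time $2n$ converges to $\exp(\alpha\log2\cdot A)$, where
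$$A=\begin{pmatrix}-d_0&d_0&-d_0\\0&0&-Md_0\\\gamma&0&0\end{pmatrix}.$$
The characteristic polynomial of $A$ is $t^3+d_0t^2+\gamma d_0t+M\gamma d_0^2$. Its value at $-d_0$ is $(M-1)\gamma d_0^2>0$, so it has a real root below $-d_0$. The three roots sum to $-d_0$, so another root has positive real part.

The limiting matrix thus has spectral radius greater than one. In an adapted norm, a cone around its unstable subspace is preserved and expanded by all sufficiently close matrices. A solution of (14) started in this cone at a late time is unbounded. ∎
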